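# A minimax theorem and conjugate saddle-functions on integer lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be an integer-valued function on a product of two sets of lattice points, L♮-concave in the first variable and M♮-convex in the second, whose elementary mixed differences are at most 1 in absolute value. We prove that $K$ has a saddle-point whenever one of its two saddle-values is finite. The bound 1 is necessary if this conclusion is to survive restriction and integral linear perturbation. We also develop the conjugacy theory of such functions and, for finite sets, find a saddle-point in oracle-polynomial time.

## 1. Introduction.

We write $e_1,e_2,\dots$ for the unit vectors, $e_0$ for the zero vector, and $\chi_S$ for the incidence vector of a set $S$ of coordinates. Two points of $\mathbb Z^m$ are *adjacent* if they differ by $\pm\chi_S$ with $S\neq\emptyset$. A *root* of $\mathbb Z^n$ is a vector $e_j-e_k$ with $0\le j,k\le n$ and $j\ne k$. These are the elementary steps for the two kinds of discrete convexity, L♮ and M♮, whose definitions are recalled in §2.

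A *discrete saddle-element* $\{A,B,K\}$ consists of non-empty sets $A\subseteq\mathbb Z^m$, $B\subseteq\mathbb Z^n$ and an integer-valued function $K$ on $A\times B$, with every $K(\cdot,y)$ L♮-concave on $A$ and every $K(x,\cdot)$ M♮-convex on $B$. Its lower and upper saddle-values are

$$\alpha=\sup_{x}\inf_{y}K(x,y),\qquad \beta=\inf_{y}\sup_{x}K(x,y).\tag{1.1}$$

A *saddle-point* is a pair $(\bar x,\bar y)\in A\times B$ with $K(x,\bar y)\le K(\bar x,\bar y)\le K(\bar x,y)$ for all $x\in A$, $y\in B$.

Rockafellar [14] carried Fenchel's theory of convex functions over to concave-convex functions on $\mathbb R^m\times\mathbb R^n$. He obtained a conjugacy correspondence, a description of saddle-points by subgradients, and a minimax theorem for unbounded sets. Fenchel's theory has a counterpart on integer lattices, due to Murota [9], [10], which contains many of the min-max theorems of combinatorial optimization. Our purpose is to supply the corresponding theory of saddle-functions.

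Discrete concavity and convexity are not enough. On $\{0,1\}\times\{0,1\}$ the function $2xy-x-y$ is affine in each variable, yet $\alpha=-1$ and $\beta=0$. We shall say that $\{A,B,K\}$ has *unit coupling* if

$$|K(x',y')-K(x',y)-K(x,y')+K(x,y)|\le 1\tag{1.2}$$

whenever $x,x'\in A$ are adjacent and $y,y'\in B$ differ by a root. The inner product $\langle x,y\rangle$ satisfies (1.2). So do many functions that are not bilinear, such as $K(\chi_S,\chi_T)=-r(S\cup T)$, where $r$ is the rank function of a matroid.

Our main result is that *a discrete saddle-element with unit coupling has a saddle-point as soon as $\alpha$ or $\beta$ is finite* (Theorem 2). Conversely, if (1.2) fails, some restriction of an integral linear perturbation of $K$ has no saddle-point (Theorem 3).

For $K(x,y)=f(x)+\langle x,y\rangle+g(y)$ the main result is Murota's Fenchel duality theorem for integer-valued functions, which includes Edmonds' matroid intersection theorem [2]. We prove it in a wider setting, where $x$ ranges over a graph and the roots are replaced by a general set of steps. The integrality theorems of Edmonds and Giles [3] and of Hoffman and Kruskal [6] then become further bilinear cases.

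In §5 we study the integral conjugates of an element with unit coupling. In [14] the lower and upper conjugates of a closed saddle-function can be finite and different at certain corner points. Here this cannot happen. The two conjugates are finite on one and the same product set, they agree there, and conjugating again restores $K$. In §6 an exchange axiom singles out a subclass which conjugation carries onto itself. In §7 we show that, when the coupling is unit and $A$, $B$ are finite, a saddle-point can be computed in oracle-polynomial time.

The closest earlier work is Murota's Lagrange duality ([9], [10, §8.4]). It gives saddle-points for Lagrangians built from a given M-convex program, whereas our hypotheses concern $K$ alone. Functions of L-type in one group of variables and of M-type in another occur as optimal values of flow problems in Murota and Shioura [12]. Murota and Tamura [13] extend discrete Fenchel duality in another direction, to integrally convex functions, with the coupling still bilinear. Pure equilibria can also be obtained from the discrete fixed point theorem of Iimura, Murota and Tamura [7]. That theorem imposes a sign condition on all pairs of points of a unit cube, while (1.2) involves only a single exchange in $y$.

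## 2. Discrete convex functions.

A function given on a subset of a lattice is extended by $-\infty$ if it is regarded as concave, and by $+\infty$ if it is regarded as convex. All finite values are integers, and effective domains are non-empty.

A function $f$ on $\mathbb Z^m$ is *L♮-concave* if

$$f\left(\left\lceil \tfrac{x+x'}2\right\rceil\right)+f\left(\left\lfloor \tfrac{x+x'}2\right\rfloor\right)\ge f(x)+f(x')\qquad\text{for all }x,x'.\tag{2.1}$$

Then $-f$ is *L♮-convex*, and the effective domain of $f$ is an *L♮-convex set*.

The standard triangulation of $\mathbb R^m$ consists of the simplices with vertices $z,z+\chi_{S_1},\dots,z+\chi_{S_r}$, where $z\in\mathbb Z^m$ and $\emptyset\ne S_1\subset\dots\subset S_r$. A function on $A$ is L♮-concave if and only if the simplices with all their vertices in $A$ have a convex union, and linear interpolation on these simplices gives a concave function ([5], [4, §16]).

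Only two properties of these functions enter the minimax theorem. Let $X$ be a graph. A *clique* is a set of pairwise adjacent vertices. We call a class $\mathcal C$ of integer-valued functions on $X$ a *concave class* if the following hold.

* **(C1)** If $f\in\mathcal C$ and $f(x)<\sup f$, then $f(x')>f(x)$ for some $x'$ adjacent to $x$.
* **(C2)** If $f$ is the pointwise minimum of a family of members of $\mathcal C$, and on each finite clique $f$ coincides with some member of the family, then $f\in\mathcal C$.

**Lemma 1.** *Each of the following is a concave class.*

(a) *$X$ is the vertex set of a locally finite complex of polytopes with convex union, and two vertices are adjacent if they lie in a common cell. The class consists of the integer-valued functions having a concave extension which is affine on each cell. This includes the L♮-concave functions with a given effective domain.*

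(b) *$X$ is a lattice in the sense of order theory, and two distinct elements are adjacent if they are comparable. The class consists of the integer-valued supermodular functions.*

**Proof.** (a) Suppose $f(x'')>f(x)$. The extension exceeds $f(x)$ on the open segment from $x$ to $x''$. By local finiteness, some cell containing $x$ meets this segment, and $f$ exceeds $f(x)$ at a vertex of that cell. This is (C1).

For (C2), take the infimum of the extensions, which is concave. The vertices of a cell form a clique. A member of the family which is smallest at all these vertices is smallest on the whole cell, so the infimum is affine there.

(b) If $f(x'')>f(x)$, then $f(x\wedge x'')+f(x\vee x'')>2f(x)$, which gives (C1). For (C2), let $f_1$ be a member agreeing with $f$ at $x\wedge x'$ and $x\vee x'$. Then

$$f(x\wedge x')+f(x\vee x')\ge f_1(x)+f_1(x')\ge f(x)+f(x').\qquad∎$$

We turn to the second variable. Let $P=-P$ be a set of non-zero vectors in $\{-1,0,1\}^n$, and let $Y\subseteq \mathbb Z^n$. Call $g:Y\to\mathbb Z$ *$P$-convex* if, whenever $y,y'\in Y$ and $y_j>y'_j$, there is a $\rho\in P$ such that

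* $\rho_j=1$, and $\rho_i(y_i-y'_i)>0$ whenever $\rho_i\ne0$;
* $y-\rho$ and $y'+\rho$ belong to $Y$, and

$$g(y-\rho)+g(y'+\rho)\le g(y)+g(y').\tag{2.2}$$

When $P$ is the set of roots, this is the exchange axiom defining *M♮-convex* functions [11]. Their negatives are *M♮-concave*. Since $y-\rho$ and $y'+\rho$ lie in the box spanned by $y$ and $y'$, $P$-convexity survives restriction to a box.

**Lemma 2.** *Let $g$ be $P$-convex on $Y$.*

(a) *If $y\in Y$ does not minimize $g$, then $g(y-\rho)<g(y)$ for some $\rho\in P$.*

(b) *Let $Y$ be finite, fix $j$, and put $Y_t=\{y\in Y: y_j=t\}$. The $t$ with $Y_t\ne\emptyset$ form an interval of integers, on which $\min_{Y_t}g$ is a convex function of $t$.*

(c) *In the situation of* (b), *if $y$ minimizes $g$ on $Y_t$ and $Y_{t-1}\neq\emptyset$, then some $y-\rho$ with $\rho\in P$ minimizes $g$ on $Y_{t-1}$.*

**Proof.** (a) Choose $y'$ with $g(y')<g(y)$ and $\|y-y'\|_1$ least. Apply the axiom at a coordinate where $y$ and $y'$ differ, interchanging the two points if necessary. As $P=-P$, we get (2.2) with $y'+\rho$ closer to $y$ than $y'$ is. Thus $g(y'+\rho)\ge g(y)$, and so $g(y-\rho)\le g(y')<g(y)$.

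(b) The axiom leads from any non-empty level other than the lowest to the level just below it. Hence the levels form an interval. Convexity follows from (2.2), applied to minimizers on $Y_{t+1}$ and $Y_{t-1}$.

(c) Apply (2.2) to $y$ and a minimizer $y'$ on $Y_{t-1}$. We have $y'+\rho\in Y_t$, so $g(y'+\rho)\ge g(y)$. Therefore $g(y-\rho)\le g(y')$, with $y-\rho\in Y_{t-1}$. ∎

Two more known facts will be used, though not in the proof of the minimax theorem. First, M♮-convexity is preserved by adding a separable convex function, and by imposing bounds on $y_1+\dots+y_n$ [10, Chapter 6]. Second, put

$$g^\bullet(v)=\sup\{\langle y,v\rangle-g(y):y\in\mathbb Z^n\},\qquad v\in\mathbb Z^n.$$

Murota's *conjugacy theorem* [10, Theorem 8.12] states that $g\mapsto g^\bullet$ interchanges the integer-valued M♮-convex and L♮-convex functions, and that $g^{\bullet\bullet}=g$ in both classes.

## 3. Saddle-functions with unit coupling.

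Fix a non-empty graph $X$ with a concave class $\mathcal C$, a non-empty set $Y\subseteq\mathbb Z^n$, and a set $P$ as above. We call $K:X\times Y\to\mathbb Z$ a *unit saddle-function* if

1. $K(\cdot,y)\in\mathcal C$ for every $y\in Y$;
2. $K(x,\cdot)$ is $P$-convex for every $x\in X$;
3. (1.2) holds whenever $x,x'$ are adjacent and $y,y'\in Y$ satisfy $y'-y\in P$.

By Lemma 1(a), this covers the discrete saddle-elements with unit coupling. The restriction of a unit saddle-function to a non-empty intersection of $Y$ with a box is again one.

Because the values are integers, condition 3 has the following consequence. A step from $P$ which strictly lowers $K(x,\cdot)$ cannot raise $K(x',\cdot)$ for any $x'$ adjacent to $x$.

**Lemma 3.** *Let $K$ be a unit saddle-function with $Y$ finite. For every finite clique $Q$, some $y\in Y$ minimizes all the functions $K(x,\cdot)$, $x\in Q$, simultaneously. Consequently $\min_{y}K(\cdot,y)$ belongs to $\mathcal C$.*

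**Proof.** Let $y$ minimize $\sum_{x\in Q}K(x,\cdot)$. If $y$ failed to minimize one of the terms, Lemma 2(a) would give a step lowering that term. This step raises none of the other terms, so it would lower the sum. The last assertion follows from (C2). ∎

The next lemma shows that the hypotheses persist when all but one of the coordinates of $y$ are minimized out.

**Lemma 4.** *Let $K$ be a unit saddle-function with $Y$ finite. Fix $j$, and for the non-empty levels $Y_t=\{y\in Y:y_j=t\}$ put*

$$\varphi_t(x)=\min_{y\in Y_t}K(x,y).$$

*Then $\varphi_t\in\mathcal C$, and $\varphi_t(x)$ is convex in $t$. For adjacent $x,x'$ and consecutive levels,*

$$\varphi_{t-1}(x')-\varphi_{t-1}(x)\ \ge\ \varphi_t(x')-\varphi_t(x)-1.\tag{3.1}$$

**Proof.** The first two assertions come from Lemma 3 and Lemma 2(b). By Lemma 3, some $y\in Y_t$ minimizes both $K(x,\cdot)$ and $K(x',\cdot)$ on $Y_t$. By Lemma 2(c), some $y-\rho$ with $\rho\in P$ minimizes $K(x',\cdot)$ on $Y_{t-1}$. Hence

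$$\begin{aligned}\varphi_{t-1}(x')-\varphi_{t-1}(x)&\ge K(x',y-\rho)-K(x,y-\rho)\\&\ge K(x',y)-K(x,y)-1\\&=\varphi_t(x')-\varphi_t(x)-1.\qquad∎\end{aligned}$$

## 4. The minimax theorem.

The following proof combines two older ideas: induction by fixing a coordinate, as in deletion-contraction proofs of matroid intersection, and the connectedness method in minimax theory (Wu [17], Komiya [8]).

**Theorem 1.** *Let $K$ be a unit saddle-function with $Y$ finite. Then*

$$\sup_{x\in X}\min_{y\in Y}K(x,y)=\min_{y\in Y}\sup_{x\in X}K(x,y).\tag{4.1}$$

*If this value is finite, $K$ has a saddle-point.*

**Proof.** A finite supremum of integers is attained, so the second assertion follows from the first. Let $c$ be an integer not exceeding the right side of (4.1). We must find an $x$ with $K(x,y)\ge c$ for all $y$.

We use induction on the number of points of $Y$, the case of one point being trivial. Choose a coordinate $j$ which is not constant on $Y$, and form the functions $\varphi_t$ of Lemma 4. The induction hypothesis, applied to each level, gives

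$$\sup\varphi_t\ge c\qquad\text{for every level }t.\tag{4.2}$$

Suppose that no $x$ has the required property. Then

$$T(x)=\{t:\varphi_t(x)<c\}$$

is non-empty for every $x$. It is an interval, because $\varphi_t(x)$ is convex in $t$. Moreover

$$T(x)\cap T(x')\ne\emptyset\qquad\text{for adjacent }x,x'.\tag{4.3}$$

Indeed, $K(x,\cdot)$ and $K(x',\cdot)$ have a common minimizer on $Y$ by Lemma 3, and its $j$-th coordinate lies in both sets.

Choose $x_0$ so that $t=\min T(x_0)$ is as large as possible. By (4.2) and (C1), there is a path $x_0,x_1,\dots,x_r$, with $r\ge1$, such that

$$\varphi_t(x_0)<\dots<\varphi_t(x_{r-1})<c\le\varphi_t(x_r).$$

We claim that $\min T(x_{r-1})=t$. Certainly $t\in T(x_{r-1})$, so the claim holds if $t$ is the lowest level. Otherwise $\varphi_{t-1}(x_0)\ge c$, and by (3.1) the function $\varphi_{t-1}$ does not decrease along the path. Thus $t-1\notin T(x_{r-1})$, and the claim follows.

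By (4.3), the interval $T(x_r)$ contains a number $\ge t$. It does not contain $t$. Therefore $\min T(x_r)>t$, contrary to the choice of $x_0$. ∎

For unbounded $Y$, no recession conditions of the kind used in [14, Theorem 8] are needed.

**Theorem 2.** *Let $K$ be a unit saddle-function, and suppose that every vertex of $X$ has finitely many neighbours. If either of the values $\alpha,\beta$ in* (1.1) *is finite, then $K$ has a saddle-point. In particular this holds for every discrete saddle-element with unit coupling.*

**Proof.** Suppose $\alpha$ is finite, and choose $\bar x$ with $\inf_yK(\bar x,y)=\alpha$. For each $x$ equal or adjacent to $\bar x$, choose a $y$ with $K(x,y)\le\alpha$. Let $Y'$ be the intersection of $Y$ with a finite box containing these points.

The function $\varphi=\min_{y\in Y'}K(\cdot,y)$ belongs to $\mathcal C$ by Lemma 3. It equals $\alpha$ at $\bar x$ and is at most $\alpha$ at the neighbours of $\bar x$. By (C1), $\sup\varphi=\alpha$. Theorem 1 now gives $\bar y\in Y'$ with $\sup_xK(x,\bar y)=\alpha$, and $(\bar x,\bar y)$ is a saddle-point.

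Suppose $\beta$ is finite, and choose $\bar y$ with $\sup_xK(x,\bar y)=\beta$. Let $Y'=\{y\in Y:\|y-\bar y\|_\infty\le1\}$. Theorem 1 gives $\bar x$ with $\min_{Y'}K(\bar x,\cdot)=\beta$. Since $K(\bar x,\bar y)\le\beta$, the point $\bar y$ minimizes $K(\bar x,\cdot)$ on $Y'$. By Lemma 2(a) it does so on $Y$. ∎

**Remark.** The assumption on neighbours cannot be dropped. Let $X$ be the chain of non-negative integers, regarded as in Lemma 1(b), let $Y=\mathbb Z_+$, and let $K(x,y)=\max(x-y,0)$. Then $\alpha=0$ and $\beta=+\infty$.

Here is one form of Theorem 1 with a nonlinear coupling.

**Corollary.** *Let $f,r_1,\dots,r_n$ be integer-valued submodular functions on an ordered lattice $X$. Suppose that each difference $r_j-r_k$ changes by at most 1 between any two comparable elements. Let $Y\subseteq\{0,1\}^n$ be the set of bases of a matroid, and let $\omega:Y\to\mathbb Z$ be M♮-concave. Then*

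$$\max_{y\in Y}\inf_{x\in X}\Big\{\omega(y)+f(x)+\sum_jy_jr_j(x)\Big\}=\inf_{x\in X}\max_{y\in Y}\Big\{\omega(y)+f(x)+\sum_jy_jr_j(x)\Big\}.$$

**Proof.** Apply Theorem 1 and Lemma 1(b) to the negative of the expression in braces. The only roots joining two bases are of the form $e_j-e_k$ with $j,k\ge1$, so (1.2) is the hypothesis on $r_j-r_k$. ∎

The classical theorems mentioned in §1 arise as follows.

*Matroid intersection.* In the corollary let $X$ consist of the subsets $S$ of $\{1,\dots,n\}$. Let $f$ be the rank function of a second matroid, let $\omega=0$, and let $r_j(S)$ be 0 or 1 according as $j\in S$ or not.

*Fenchel duality.* Let $g,h$ be M♮-convex, and put $K(x,y)=g(y)+\langle x,y\rangle-h^\bullet(x)$. Theorem 2 gives $\inf(g+h)=\sup_x\{-g^\bullet(-x)-h^\bullet(x)\}$ whenever either side is finite.

*Submodular flows.* Let $\partial$ be the incidence matrix of a directed graph, and $\sigma$ the support function of an integral base polytope. Put $K(x,y)=\langle c,y\rangle+\langle x,\partial y\rangle-\sigma(x)$ with $c$ integral, where $x\in\mathbb Z^m$, $y$ lies in a finite box, and $P=\{\pm e_j\}$. A saddle-point consists of an integral optimal potential and an integral optimal flow.

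*Total unimodularity.* Let $M$ be totally unimodular and $b,c$ integral. Put $K(x,y)=\langle c,y\rangle+\langle x,b-My\rangle$ on $\mathbb Z^m_+\times\mathbb Z^n_+$, with $P=\{\pm e_j\}$. Cut the orthant of $\mathbb R^m$ by all hyperplanes on which a coordinate of $x$ or of $M^{T}x$ is an integer. By Cramer's rule the vertices of this complex are the lattice points. Lemma 1(a) applies, and (1.2) holds within each cell. A saddle-point is a pair of integral optimal solutions of the dual linear programs.

We next show that (1.2) is the exact condition. A *finite minor* of a discrete saddle-element is obtained in three steps. Restrict $x$ to a non-empty finite L♮-convex subset of $A$. Restrict $y$ to a non-empty part of $B$ cut out by a finite box and by bounds on $y_1+\dots+y_n$. Finally, subtract a linear function with integer coefficients.

**Theorem 3.** *A discrete saddle-element has unit coupling if and only if each of its finite minors has a saddle-point.*

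**Proof.** Minors are discrete saddle-elements and inherit (1.2), so one direction is Theorem 1.

Conversely, suppose (1.2) fails for $x,x',y,y'$. After interchanging $y$ and $y'$ if necessary, the mixed difference is an integer $\kappa\ge2$. The set $\{x,x'\}$ is L♮-convex, and $\{y,y'\}$ is cut out by a box and bounds on the coordinate sum. Both $x'-x$ and $y'-y$ have a coordinate $\pm1$. Hence an integral linear function can be subtracted so that, up to a constant, the matrix with rows $x,x'$ and columns $y,y'$ becomes

$$\begin{pmatrix}0&-1\\-1&\kappa-2\end{pmatrix}.$$

Its lower saddle-value is $-1$ and its upper saddle-value is $0$. ∎

## 5. Conjugates and subgradients.

For a discrete saddle-element $\{A,B,K\}$, and for $u\in\mathbb Z^m$, $v\in\mathbb Z^n$, put

$$F(u,y)=\sup_{x\in A}\{K(x,y)-\langle x,u\rangle\},\qquad G(x,v)=\inf_{y\in B}\{K(x,y)-\langle y,v\rangle\}.\tag{5.1}$$

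Here $F=+\infty$ for $y\notin B$, and $G=-\infty$ for $x\notin A$. Following [14], define the *lower* and *upper conjugates*

$$\underline L(u,v)=\sup_{y}\{\langle y,v\rangle-F(u,y)\},\qquad \overline L(u,v)=\inf_{x}\{\langle x,u\rangle-G(x,v)\}.\tag{5.2}$$

Thus $-\underline L$ and $-\overline L$ are the upper and lower saddle-values of

$$K_{u,v}(x,y)=K(x,y)-\langle x,u\rangle-\langle y,v\rangle .$$

Let $C$ be the set of $u$ with $F(u,y)<+\infty$ for some $y$, and $D$ the set of $v$ with $G(x,v)>-\infty$ for some $x$. Both are non-empty by the conjugacy theorem.

**Theorem 4.** *Let $\{A,B,K\}$ be a discrete saddle-element with unit coupling.*

(a) *The conjugates are described by the following table, in which $L$ is integer-valued.*

| | $v\in D$ | $v\notin D$ |
|---|---|---|
| $u\in C$ | $\underline L=\overline L=L$ | $\underline L=\overline L=+\infty$ |
| $u\notin C$ | $\underline L=\overline L=-\infty$ | $\underline L=-\infty,\ \overline L=+\infty$ |

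*The function $K_{u,v}$ has a saddle-point exactly when $(u,v)\in C\times D$.*

(b) *For each $v\in D$, the function $L(\cdot,v)$ is M♮-concave on $C$.*

(c) *The lower and upper conjugates of $\{C,D,L\}$, formed in the same way, are finite exactly on $A\times B$, and both equal $K$ there.*

(d) *Let $(u,v)\in C\times D$ and $(x,y)\in\mathbb Z^m\times\mathbb Z^n$. Then $(x,y)$ is a saddle-point of $K_{u,v}$ on $A\times B$ if and only if $(u,v)$ is a saddle-point of $L-\langle x,\cdot\rangle-\langle y,\cdot\rangle$ on $C\times D$.*

Part (d) says that the integral subgradient mappings of $K$ and $L$ are inverse to each other.

**Proof.** (a) The upper saddle-value of $K_{u,v}$ is less than $+\infty$ exactly when $u\in C$. The lower one exceeds $-\infty$ exactly when $v\in D$. By Theorem 2, if either is finite then a saddle-point exists and both are finite. This gives all four entries.

(b) Let $v\in D$. The function $G(\cdot,v)$ is the decreasing limit of the minima taken over the intersections of $B$ with larger and larger finite boxes. These minima are L♮-concave by Lemma 3, and (2.1) passes to the limit. Hence $h=-G(\cdot,v)$ is L♮-convex. Since $\overline L(u,v)=-h^\bullet(-u)$, the conjugacy theorem gives (b).

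(c) The equation $h^{\bullet\bullet}=h$ reads

$$G(x,v)=\inf_{u'\in C}\{\langle x,u'\rangle-L(u',v)\}\qquad(v\in D).\tag{5.3}$$

For $u\in C$, the function $F(u,\cdot)$ is a supremum of M♮-convex functions. It is therefore a supremum of affine functions with integer coefficients, and equals its own biconjugate. Thus

$$F(u,y)=\sup_{v'\in D}\{\langle y,v'\rangle-L(u,v')\}\qquad(u\in C).\tag{5.4}$$

The two conjugates of $L$ are accordingly

$$\sup_{v}\{\langle y,v\rangle+G(x,v)\}\quad\text{and}\quad\inf_{u}\{\langle x,u\rangle+F(u,y)\}.$$

The first is the biconjugate of $K(x,\cdot)$ if $x\in A$, and is $-\infty$ otherwise. The second is the concave biconjugate of $K(\cdot,y)$ if $y\in B$, and is $+\infty$ otherwise. The conjugacy theorem now gives (c).

(d) The saddle-value of $K_{u,v}$ is $-L(u,v)$. So $(x,y)$ is a saddle-point exactly when

$$G(x,v)-\langle x,u\rangle=-L(u,v)=F(u,y)-\langle y,v\rangle .$$

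These equations say that the infimum in (5.3) is attained at $u$ and the supremum in (5.4) at $v$. That is the saddle-point condition for $L-\langle x,\cdot\rangle-\langle y,\cdot\rangle$. ∎

## 6. A self-conjugate class.

In Theorem 4 the function $L(u,\cdot)$ need not be L♮-convex. In the case of Fenchel duality, for instance, $F(u,\cdot)$ is a sum of two M♮-convex functions, and such a sum need not be M♮-convex. We now describe a subclass in which the symmetry is complete. Put

$$\mu(x,x')=\max\{0,\ x_1-x_1',\dots,x_m-x'_m\}.$$

A discrete saddle-element has the *exchange property* if, for all $x,x'\in A$, all $y,y'\in B$ and every $j$ with $y_j>y'_j$, either

$$K(x,y-e_j+e_k)+K(x',y'+e_j-e_k)\le K(x,y)+K(x',y')\tag{6.1}$$

for some $k\ge1$ with $y_k<y'_k$, or

$$K(x,y-e_j)+K(x',y'+e_j)\le K(x,y)+K(x',y')+\mu(x,x').\tag{6.2}$$

Here $K=+\infty$ when the second argument is outside $B$. For $x=x'$ this is M♮-convexity. For comparable $x,x'$ it resembles the exchange axiom for quotients of valuated matroids [1].

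**Lemma 5.** *Assume the exchange property. If $x\le x'$ are adjacent points of $A$ and $y,y+e_j\in B$, then*

$$-1\le [K(x',y+e_j)-K(x',y)]-[K(x,y+e_j)-K(x,y)]\le0.\tag{6.3}$$

*Moreover, the element has unit coupling.*

**Proof.** For the points $y+e_j$ and $y$ only (6.2) is available. Applying it with $x,x'$ in both orders gives (6.3).

It remains to prove (1.2) for $y'=y-e_j+e_k$ with $j,k\ge1$. By the symmetry between $x$ and $x'$, it suffices to show that

$$K(x,y')+K(x',y)-K(x,y)-K(x',y')\le1.$$

This is clear if (6.1) holds. Otherwise $y-e_j\in B$ by (6.2). The left side is then a difference of two quantities of the form (6.3), based at $y-e_j$, and so is at most 1. ∎

The next theorem is a discrete version of Rockafellar's correspondence [15] between saddle-functions and convex functions of both variables.

**Theorem 5.** *Formula* (5.1) *defines a one-to-one correspondence between the discrete saddle-elements on $\mathbb Z^m\times\mathbb Z^n$ with the exchange property and the integer-valued M♮-convex functions $F$ on $\mathbb Z^{m+n}$.*

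*If $\{A,B,K\}$ is such an element, with conjugate $\{C,D,L\}$, then*

$$\{-D,\ C,\ K'\},\qquad K'(q,u)=-L(u,-q),$$

*is such an element on $\mathbb Z^n\times\mathbb Z^m$. Applying this operation twice gives back $\{A,B,K\}$.*

**Proof.** Assume the exchange property. For $p=(x,q)\in A\times\mathbb Z^n$ put

$$\hat K(p,y)=K(x,y)+\langle q,y\rangle,\qquad H(p)=\inf_{y\in B}\hat K(p,y).$$

We first prove that $H$ is L♮-concave on $\mathbb Z^{m+n}$. It is not identically $-\infty$, since $D\neq\emptyset$. The exchange property survives restriction of $B$ to a box, so by passing to the limit in (2.1) we may assume $B$ finite. Each $\hat K(\cdot,y)$ is L♮-concave. By (C2), it is enough to find a common minimizer of the functions $\hat K(p,\cdot)$ as $p$ runs through a clique $Q$.

Let $y$ minimize their sum. By (6.3), $\hat K$ satisfies (1.2) for the steps $\pm e_j$. As in Lemma 3, no such step from $y$ lowers any of the functions.

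Suppose that $y$ does not minimize $\hat K(p',\cdot)$, where $p'=(x',q')\in Q$. By Lemma 2(a) there is a point $y'=y-e_j+e_k\in B$, with $j,k\ge1$, at which this function is lower. By the choice of $y$, there is then a $p=(x,q)\in Q$ such that

$$\hat K(p',y')\le\hat K(p',y)-1,\qquad \hat K(p,y')\ge\hat K(p,y)+1.\tag{6.4}$$

Since $\langle q-q',e_k-e_j\rangle\le1$, it follows that

$$K(x,y')+K(x',y)>K(x,y)+K(x',y').$$

Thus (6.1) fails for $(x,y),(x',y')$ and the index $j$. It also fails for $(x',y'),(x,y)$ and the index $k$. So (6.2) holds in both cases:

$$\begin{aligned}K(x,y-e_j)+K(x',y+e_k)&\le K(x,y)+K(x',y')+\mu(x,x'),\\ K(x',y-e_j)+K(x,y+e_k)&\le K(x,y)+K(x',y')+\mu(x',x).\end{aligned}$$

Add these inequalities, and write $\Sigma=\hat K(p,\cdot)+\hat K(p',\cdot)$. Since $\mu(x,x')+\mu(x',x)\le1$, we obtain

$$\Sigma(y-e_j)+\Sigma(y+e_k)\le2\hat K(p,y)+2\hat K(p',y')+1+\langle q-q',e_k-e_j\rangle\le2\Sigma(y).$$

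Neither of the steps $-e_j$, $e_k$ from $y$ lowers either term of $\Sigma$. Both terms therefore have the same value at $y+e_k$ as at $y$. But then (6.4) shows that the step $-e_j$ from $y+e_k$ to $y'$ violates (1.2) for $\hat K$. This contradiction proves that $H$ is L♮-concave.

By the conjugacy theorem, $K(x,y)=\sup_q\{H(x,q)-\langle q,y\rangle\}$ for $x\in A$ and all $y$. Hence $F(u,y)=(-H)^\bullet(-u,-y)$, which is M♮-convex. Furthermore, $F$ determines the element: $B$ is the projection of its effective domain, and for $y\in B$,

$$K(x,y)=\inf_u\{F(u,y)+\langle x,u\rangle\},\tag{6.5}$$

the right side being finite exactly when $x\in A$.

Conversely, let $F$ be M♮-convex. Let $B$ be the projection of its effective domain, and define $K$ by (6.5). Each $K(\cdot,y)$ with $y\in B$ is L♮-concave by the conjugacy theorem. We must check that its effective domain does not depend on $y$.

Fix $(u',y')$ in the effective domain of $F$. Let $\gamma\ge0$ bound the decrease of $F$ along a root from this point. Given another point $(u,y)$ of the effective domain with $y\ne y'$, apply (2.2) at a coordinate where $y$ and $y'$ differ. This moves $y$ closer to $y'$, moves $u$ by at most a unit vector, and raises $F$ by at most $\gamma$. Repeating the step, we find

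$$K(x,y')\le K(x,y)+\|y-y'\|_1\,(\gamma+\|x\|_\infty).$$

So the functions $K(\cdot,y)$ have a common effective domain $A$, and (5.1) returns $F$.

To verify the exchange property, let $u$ and $u'$ attain the infimum (6.5) for $(x,y)$ and $(x',y')$. Apply (2.2) to $F$ at $(u,y)$, $(u',y')$ and the coordinate $y_j$. There are three cases.

* If the root involves another coordinate of $y$, we get (6.1).
* If it involves no other coordinate, we get (6.2) with $0$ in place of $\mu(x,x')$.
* If it involves the coordinate $u_a$, we get (6.2) with $x_a-x'_a$ in place of $\mu(x,x')$.

Taking $x=x'$ shows in particular that $K(x,\cdot)$ is M♮-convex. This establishes the correspondence.

Finally, Theorem 4 applies by Lemma 5. For $u\in C$ it shows that $\inf_y\{F(u,y)+\langle q,y\rangle\}$ is finite exactly when $q\in-D$, and that it then equals $K'(q,u)$. Comparing with (6.5), we see that $K'$ corresponds to $F$ with its two groups of variables interchanged. The remaining assertions follow. ∎

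When $m=0$, the statement reduces to Murota's conjugacy theorem, on which the proof depends.

## 7. Computation of saddle-points.

We use the following known results. Suppose an M♮-convex or L♮-convex function of $d$ variables has its effective domain in a cube of side $R\ge2$. Given one point of that domain, the function can be minimized with a number of evaluations and arithmetic operations polynomial in $d$ and $\log R$ ([16], [10, §§10.1 and 10.3]).

**Theorem 6.** *Let $\{A,B,K\}$ be a discrete saddle-element with unit coupling, with $A$ and $B$ contained in cubes of side $R\ge2$. Suppose a point of $A\times B$ is given, together with oracles for membership in $A$ and $B$ and for the values of $K$. Then a saddle-point can be found with a number of oracle calls and arithmetic operations polynomial in $m$, $n$ and $\log R$.*

**Proof.** The function $\min_yK(\cdot,y)$ is L♮-concave by Lemma 3, and each of its values costs one M♮-convex minimization. So a maximizer $\bar x$ can be found within the stated bound.

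To find $\bar y$, form the levels $B_t$ and the functions $\varphi_t$ of Lemma 4 for the first coordinate. The range of $t$ is found by minimizing $\pm y_1$ on $B$, and a point of $B_t$ by minimizing $|y_1-t|$ on $B$. These are M♮-convex problems. Hence $s(t)=\max_x\varphi_t(x)$ can be computed as in the first paragraph.

The function $s$ is convex, being a maximum of convex functions. By Theorem 1,

$$s(t)=\min_{y\in B_t}\max_{x\in A}K(x,y).$$

Bisection finds a minimizer $t$ of $s$ with $O(\log R)$ evaluations. The level $B_t$ then contains a minimizer of $\max_xK(x,\cdot)$ over $B$. Replace $B$ by $B_t$ and pass to the next coordinate. After $n$ rounds only such a minimizer $\bar y$ remains, and $(\bar x,\bar y)$ is a saddle-point by Theorem 1. ∎

We close with three examples concerning the hypotheses.

**Example 1.** If the bound in (1.2) is raised to 2, computing $\beta$ is NP-hard. Take an instance of three-dimensional matching on sets $V_1,V_2,V_3$ of equal size. Let $B$ consist of the selections of one triple through each element of $V_3$; these are the bases of a partition matroid. Let $A=\{0,1\}^{V_1\cup V_2}$ and

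$$K(x,y)=\sum_a x_a\,(d_a(y)-1),$$

where $d_a(y)$ is the number of selected triples through $a$. The mixed differences are at most 2 in absolute value, and $\beta=0$ exactly when a perfect matching exists.

**Example 2.** L♮-concavity in $x$ cannot be replaced by M♮-concavity, with roots as the steps in both variables. Let

$$A=\{x\in\{0,1\}^3:x_1+x_3\le1\},\qquad B=\{(s,t,-t):s,t\in\{0,1\}\},$$

$$K=x_1+x_2+x_3+s(1-x_1-x_2)+t(1-x_2-x_3).$$

This function is M♮-concave in the first variable and M♮-convex in the second. It satisfies (1.2) whenever both differences are roots. Nevertheless $\alpha=1$ and $\beta=2$.

**Example 3.** Unit coupling does not force the convexity hypothesis to hold between lattice points. Let $A=\{0,1\}$, let $B$ consist of the two-element subsets of $\{1,2,3,4\}$, and let $K$ be given by the table below.

| | 12 | 34 | 13 | 24 | 14 | 23 |
|---|---|---|---|---|---|---|
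| $x=0$ | 0 | 0 | 0 | 0 | 1 | 0 |
| $x=1$ | 1 | 1 | 1 | 0 | 1 | 0 |

A function on $B$ satisfies the M♮ exchange axiom exactly when the least of its three sums over complementary pairs occurs at least twice. The sums here are $(0,0,1)$ and $(2,1,1)$, and the rows differ by 0 or 1 in each column. So this is a discrete saddle-element with unit coupling.

The interpolated function $K(\tfrac12,\cdot)$ has the sums $(1,\tfrac12,1)$ and violates the axiom. With a bilinear coupling that would be impossible. The element also lacks the exchange property of §6, which on this set $B$ would force all mixed differences to vanish.
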